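# Nearly Subconvexlike Mappings and Proper ε-Subdifferentials in Vector Optimization: Stability under Linear Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benson proper ε-subdifferential of a vector mapping f : X → Y ∪ {+∞} is computed by scalarization under the hypothesis that every linear perturbation of f is nearly subconvexlike. We determine what this hypothesis means when it is required for all translates of the ordering cone that are admissible as error sets. For Banach spaces, an ordering cone with solid polar, and lower semicontinuous mappings with a continuous affine minorant, it forces convexity if and only if X is isomorphic to a proper closed subspace of Y. For X = ℝⁿ, Y = ℝᵖ and mappings whose strictly positive scalarizations are lower semicontinuous and supercoercive, it holds if and only if the solution set of each linearly perturbed scalarization is convex or has affine dimension at least p. In that case the hypothesis is also necessary for the scalarization formula. We also give exact criteria for a single error set, under solidness and pointedness assumptions, and for quadratic mappings with a positive definite scalarization.

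*Keywords:* Vector optimization, proper ε-subdifferential, nearly subconvexlikeness, linear perturbation, hidden convexity, exposed face

*2020 Mathematics Subject Classification:* 90C29, 90C26, 52A20, 46B03, 90C20

## 1. Introduction

In [9, 10], Gutiérrez, Huerga, Jiménez and Novo developed a calculus for the Benson $(C,\varepsilon)$-proper subdifferential. It rests on a scalarization formula [10, Corollary 6.5], whose hypothesis is that $f-T$, suitably translated, is nearly $(C,\varepsilon)$-subconvexlike *for every continuous linear mapping $T$*. Convex mappings have this property, and it is used in [10] as a weaker substitute for convexity.

The aim of this work is to find out whether it really is weaker, and which mappings satisfy it. The answer is not obvious. Subconvexlikeness concerns only the image of a mapping, and it is automatic for scalar functions. On the other hand, a mapping whose linear perturbations are all cone-quasiconvex must be cone-convex, by Crouzeix's theorem and its vector extension due to Kuroiwa, Popovici and Rocca [14].

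We mainly consider the hypothesis as it appears in [10, Remark 6.8], where it is required for all admissible error sets $q+D$, with $D$ the ordering cone. For lower semicontinuous mappings with an affine minorant, we show that it reduces to convexity exactly when the decision space embeds in a hyperplane of the objective space. For coercive mappings between finite-dimensional spaces, we characterize it completely.

The closest earlier results are of two kinds. The first are sufficient conditions for hidden convexity. Those of Polyak [15], Beck [3] and Jeyakumar and Li [13] concern quadratic mappings and allow arbitrary linear terms. That of Chandrasekaran, Duff, Rodriguez and Shu [5] asks for a continuous selection of solutions of the scalarized problems. The second kind is geometric. Barov, Cobb and Dijkstra [2] studied closed sets with convex projections, and the principle that such a set contains the low-dimensional faces of its convex hull comes from their work. We combine this principle with Dubins' dimension count [6] and Asplund's theorem [1]. Here only projections along graphs are available, and only strictly positive multipliers are tested. To our knowledge, the characterizations below are new.

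Section 2 contains the notation. In Section 3 we introduce stable subconvexlikeness and prove the result for Banach spaces. In Section 4 we characterize this property through the faces of the convexified epigraph, and we also treat a single error set. In Section 5 we obtain the criterion in terms of scalar problems. Finally, in Section 6 we deduce a necessary and sufficient condition for definite quadratic mappings.

## 2. Preliminaries

Let $X\neq\{0\}$ and $Y$ be real Banach spaces, and let $D\subset Y$ be a nontrivial, pointed, closed convex cone. Its positive and strict positive polar cones are $D^+$ and $D^{s+}$. Throughout, we suppose that $\operatorname{int}D^+\ne\emptyset$ in the norm topology. Each $\mu\in\operatorname{int}D^+$ satisfies $\langle\mu,d\rangle\ge c\|d\|$ on $D$ for some $c>0$. Moreover, $y\in D$ if and only if $\langle\mu,y\rangle\ge0$ for all $\mu\in\operatorname{int}D^+$. If $Y$ is finite-dimensional, then $\operatorname{int}D^+=D^{s+}\neq\emptyset$ automatically.

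All mappings $f:X\to\overline Y:=Y\cup\{+\infty_Y\}$ are proper, and $\mu\circ f=+\infty$ outside $\operatorname{dom}f$. For $T\in\mathcal L(X,Y)$ we write
$$f_T=f-T,\qquad \pi_T(x,y)=y-Tx,$$
$$E=\{(x,y):x\in\operatorname{dom}f,\ y\in f(x)+D\},\qquad P_T=\pi_T(E)=f_T(\operatorname{dom}f)+D.$$
Every continuous linear functional on $X\times Y$ has the form
$$\lambda_{x^*,\mu}(x,y)=\langle\mu,y\rangle-\langle x^*,x\rangle,$$
and $\mu\circ\pi_T=\lambda_{\mu\circ T,\mu}$.

For $\emptyset\neq C\subset Y$, let $C(\varepsilon)=\varepsilon C$ if $\varepsilon>0$ and $C(0)=\operatorname{cone}C$. We put $C_q=q+D$ for $q\in Y$. The following notion [11] extends the one in [18].

**Definition 2.1.** A mapping $g:X\to\overline Y$ is nearly $(C,\varepsilon)$-subconvexlike on $X$ if $\operatorname{cl}\operatorname{cone}(g(\operatorname{dom}g)+C(\varepsilon))$ is convex.

Let $x_0\in\operatorname{dom}f$ and $q\notin-D\setminus\{0\}$. The Benson proper subdifferential $\partial^{\rm Be}_{C_q,1}f(x_0)$ consists of those $T\in\mathcal L(X,Y)$ such that
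$$\operatorname{cl}\operatorname{cone}\big(f_T(\operatorname{dom}f)-f_T(x_0)+C_q\big)\cap(-D)=\{0\}.$$
We study two properties of $f$ at $x_0$.

**(N)** The mapping $f_T-f_T(x_0)$ is nearly $(C_q,1)$-subconvexlike on $X$, for all $T\in\mathcal L(X,Y)$ and all $q\notin-D\setminus\{0\}$.

**(S)** For all $q\notin-D\setminus\{0\}$,
$$\partial^{\rm Be}_{C_q,1}f(x_0)=\bigcup_{\mu\in D^{s+},\ \langle\mu,q\rangle\ge0}\{T\in\mathcal L(X,Y):\mu\circ T\in\partial_{\langle\mu,q\rangle}(\mu\circ f)(x_0)\}.$$

Here $\partial_\varepsilon$ is the usual ε-subdifferential of a scalar function. Since $\varepsilon C_q=C_{\varepsilon q}$, nothing changes if $1$ is replaced by another $\varepsilon>0$. By [10, Corollary 6.5], (N) implies (S) when $Y$ is finite-dimensional.

Finally, we need some finite-dimensional convexity. The dimension of a set $F\subset\mathbb R^N$ means the dimension of its affine hull, and $\mathbb B$ is the closed unit ball. For a linear functional $\lambda$ we write $F^\lambda=\operatorname{argmin}_F\lambda$. We call $\lambda$ *coercive on* $F$ if $\lambda\ge c\|\cdot\|-c'$ on $F$ for some $c>0$ and $c'\in\mathbb R$. This inequality then holds on $\operatorname{cl}\operatorname{co}F$ too. A point of a convex set is *$k$-extreme* if it does not lie in the relative interior of any $(k+1)$-dimensional convex subset.

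**Theorem 2.2** (Asplund [1]; see also [16, Section 2.1]). *Let $K\subset\mathbb R^N$ be compact, convex and solid, and let $0\le k<N$. Every $k$-extreme point of $K$ is a limit of points $w_j\in K^{\lambda_j}$, with $\lambda_j\ne0$ and $\dim K^{\lambda_j}\le k$.*

We shall also use the following standard penalization argument.

**Lemma 2.3.** *Let $F\subset\mathbb R^N$ be nonempty and closed, let $\lambda$ be coercive on $F$, and put $m=\min_F\lambda$. For every linear functional $\eta$,*
$$\lim_{k\to\infty}\Big(\inf_F(k\lambda+\eta)-km\Big)=\min_{F^\lambda}\eta. \tag{1}$$
*Moreover, $F^\lambda$ is compact and $(\operatorname{cl}\operatorname{co}F)^\lambda=\operatorname{co}F^\lambda$.*

*Proof.* Clearly $F^\lambda$ is nonempty and compact. Let $\gamma$ be the right-hand side of (1), and choose $k_0$ such that $k_0\lambda+\eta$ is coercive on $F$. For $k\ge k_0$, the function $k(\lambda-m)+\eta$ attains its minimum $\gamma_k\le\gamma$ on $F$ at a point $z_k$. As $k_0(\lambda(z_k)-m)+\eta(z_k)\le\gamma$, the sequence $(z_k)$ is bounded. Hence $\lambda(z_k)\to m$, and all its cluster points lie in $F^\lambda$. Thus $\liminf\gamma_k\ge\liminf\eta(z_k)\ge\gamma$, which proves (1).

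The left-hand side of (1) is unchanged if $F$ is replaced by $\operatorname{cl}\operatorname{co}F$. So the compact convex sets $(\operatorname{cl}\operatorname{co}F)^\lambda$ and $\operatorname{co}F^\lambda$ have the same support function, and they coincide. □

## 3. Stable subconvexlikeness

The next notion requires all linear perturbations of $f$ to be closely convexlike in the sense of [4].

**Definition 3.1.** We say that $f$ is *stably subconvexlike* if $\operatorname{cl}P_T$ is convex for all $T\in\mathcal L(X,Y)$.

It is related to (N) and (S) as follows.

**Proposition 3.2.** *Let $x_0\in\operatorname{dom}f$.*

*(a) If $f$ is stably subconvexlike, then $f_T-f_T(x_0)$ is nearly $(C,\varepsilon)$-subconvexlike on $X$ for all $T$, all $\varepsilon\ge0$ and all nonempty convex $C$ with $C+D=C$. In particular, (N) holds.*

*(b) Suppose that (N) or (S) holds at $x_0$. If $\mu\circ f_T$ is bounded below for some $\mu\in D^{s+}$, then $\operatorname{cl}P_T$ is convex.*

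*Proof.* (a) The set $C(\varepsilon)$ is convex and $C(\varepsilon)+D\subset\operatorname{cl}C(\varepsilon)$. Hence
$$\operatorname{cl}\big(f_T(\operatorname{dom}f)+C(\varepsilon)\big)=\operatorname{cl}\big(\operatorname{cl}P_T+C(\varepsilon)\big)$$
is convex. So is the closed cone generated by any translate of this set.

(b) Put $P=\operatorname{cl}P_T$, so that $P+D=P$. Suppose that there is $y\in\operatorname{co}P\setminus P$. Choose $d\in D\setminus\{0\}$ so small that $y':=y+d\notin P$, and let $q=f_T(x_0)-y'$. Then $q\notin-D$, because $f_T(x_0)+D\subset P$. Consider the cone
$$H:=\operatorname{cl}\operatorname{cone}\big(f_T(\operatorname{dom}f)-f_T(x_0)+C_q\big)=\operatorname{cl}\operatorname{cone}(P-y').$$

We claim that $H\cap(-D)=\{0\}$. Otherwise $\alpha_j(y_j-y')\to-e$ for some $\alpha_j\ge0$, $y_j\in P$ and $e\in D\setminus\{0\}$. As $y'$ is at a positive distance from $P$, we may assume that $\alpha_j\to\alpha\in[0,\infty)$. If $\alpha>0$, then $y'-e/\alpha\in P$, and so $y'\in P$, which is false. If $\alpha=0$, then $-\langle\mu,e\rangle\ge0$ because $\mu$ is bounded below on $P$, which is also false. This proves the claim.

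On the other hand, $-d=y-y'\in\operatorname{co}H$. Thus $H$ is not convex, and (N) fails. Moreover, $T\in\partial^{\rm Be}_{C_q,1}f(x_0)$, while no $\nu\in D^{s+}$ is nonnegative on $H$. The relation $\nu\circ T\in\partial_{\langle\nu,q\rangle}(\nu\circ f)(x_0)$ would make $\nu$ nonnegative on $H$, so (S) fails as well. □

We can now decide when (N) is nothing but convexity. We call $f$ *lower semicontinuous* if $\mu\circ f$ is so for all $\mu\in\operatorname{int}D^+$. A *continuous affine minorant* of $f$ is a mapping $A+b$, with $A\in\mathcal L(X,Y)$ and $b\in Y$, such that $f(x)-Ax-b\in D$ on $\operatorname{dom}f$.

**Theorem 3.3.** *The following statements are equivalent:*

*(a) $X$ is isomorphic to a proper closed subspace of $Y$.*

*(b) Every lower semicontinuous $f:X\to\overline Y$ that has a continuous affine minorant and satisfies (N) at some point is $D$-convex.*

*(c) Every stably subconvexlike Lipschitz mapping $f:X\to D$ is $D$-convex.*

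*Proof.* (a) ⇒ (b). Let $A+b$ be a minorant and put $g=f-A-b$, so that $g(\operatorname{dom}f)\subset D$. Fix $\mu\in\operatorname{int}D^+$. All closed hyperplanes of $Y$ are isomorphic, so by (a) there is an isomorphic embedding $J:X\to\ker\mu$. For $k\in\mathbb N$, the function $\mu\circ(g+kJ)=\mu\circ g$ is nonnegative. By Proposition 3.2(b) with $T=A-kJ$, the set $\operatorname{cl}\big((g+kJ)(\operatorname{dom}f)+D\big)$ is convex.

Let $u,v\in\operatorname{dom}f$ and $\alpha\in[0,1]$, and put
$$x=\alpha u+(1-\alpha)v,\qquad y=\alpha g(u)+(1-\alpha)g(v).$$
Then $y+kJx$ belongs to that set. So there are $x_k\in\operatorname{dom}f$ and $y_k\in g(x_k)+D\subset D$ with
$$\|y_k-y+kJ(x_k-x)\|\le1/k. \tag{2}$$
Applying $\mu$, we get $\langle\mu,y_k\rangle\to\langle\mu,y\rangle$. Hence $(y_k)$ is bounded, and (2) gives $x_k\to x$. By lower semicontinuity,
$$(\mu\circ g)(x)\le\liminf_k\langle\mu,g(x_k)\rangle\le\langle\mu,y\rangle.$$
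As $\mu\in\operatorname{int}D^+$ is arbitrary, $x\in\operatorname{dom}f$ and $y-g(x)\in D$. So $g$ and $f$ are $D$-convex.

(b) ⇒ (c) follows from Proposition 3.2(a).

(c) ⇒ (a). Suppose that (a) fails. Fix $d\in D\setminus\{0\}$ and let
$$f(x)=\max\{1-\|x\|,0\}\,d.$$
This Lipschitz mapping is not $D$-convex, since $f(0)=d$ and $f$ vanishes on the unit sphere. We show that $\operatorname{cl}P_T=\operatorname{cl}(D-T(X))$ for every $T$, which contradicts (c).

The inclusion "⊂" is clear. For the other one it suffices to see that $-Tx\in\operatorname{cl}P_T$ for all $x$, and this is obvious if $\|x\|\ge1$. Let $\|x\|<1$. The quotient $Y/\mathbb Rd$ is isomorphic to a closed hyperplane of $Y$, so $T$ followed by the quotient mapping is not an isomorphic embedding. Hence there are unit vectors $u_j$ and scalars $t_j$ with $Tu_j-t_jd\to0$. After changing signs, we may assume that $t_j\ge0$. Choose $s_j\in(0,2)$ with $\|x+s_ju_j\|=1$. Then
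$$P_T\ni f_T(x+s_ju_j)+s_jt_jd=-Tx-s_j(Tu_j-t_jd)\to-Tx,$$
as required. □

**Remark 3.4.** (a) In finite dimensions, statement (a) says that $\dim X<\dim Y$. It holds for $X=Y=\ell_2$. It fails for $X=\ell_2$ and $Y=\ell_1$. It also fails when $X=Y$ is the space of Gowers [8], which is not isomorphic to any of its proper subspaces. The answer never depends on $D$.

(b) The minorant cannot be omitted. If $d\in\operatorname{int}D$ and $f(x)=-x^2d$ on $X=\mathbb R$, then $P_T=Y$ for all $T$.

## 4. Characterization through faces

From now on, $X=\mathbb R^n$, $Y=\mathbb R^p$ and $K=\operatorname{cl}\operatorname{co}E$. We call a scalar function $h$ *supercoercive* if $h-x^*$ is bounded below for every $x^*\in X^*$. The growth assumption is the following.

**(G)** The set $E$ is closed, and $\Omega:=\{\mu\in D^{s+}:\mu\circ f\text{ is supercoercive}\}$ has nonempty interior.

Let $\mu\in\operatorname{int}\Omega$ and $x^*\in X^*$. All functionals close to $\lambda_{x^*,\mu}$ are bounded below on $E$. By perturbing it with small multiples of the coordinate functionals, we see that $\lambda_{x^*,\mu}$ is coercive on $E$ and on $K$.

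In particular, under (G), preimages in $K$ of compact sets under $\pi_T$ are compact. Therefore
$$P_T\text{ is closed}\quad\text{and}\quad\pi_T(K)=\operatorname{cl}\operatorname{co}P_T,\qquad\forall\,T\in\mathcal L(X,Y). \tag{3}$$

We need two lemmas. The first one is a version of Theorem 2.2 in which the exposing functionals are controlled.

**Lemma 4.1.** *Let $F\subset\mathbb R^N$ be closed and convex, $0\le k<N$ and $\lambda\ne0$. Let $z\in F^\lambda$ be a $k$-extreme point of $F$, and let $U$ be a neighbourhood of $\lambda$. Then $z$ is a limit of points $z_j\in F^{\lambda_j}$, with $\lambda_j\in U$ and $\dim F^{\lambda_j}\le k$.*

*Proof.* We may assume that $z=0$, so that $\lambda\ge0$ on $F$. Choose $0<r<\|\lambda\|$ with $\lambda+r\mathbb B\subset U$. The set
$$W=\{w:\lambda(w)\ge r\|w\|\}$$
is a solid closed convex cone, and $W^+=\operatorname{cone}(\lambda+r\mathbb B)$. The set $F_1=F+W$ is convex and solid. It is closed, since $\lambda\ge0$ on $F$ and $\lambda\ge r\|\cdot\|$ on $W$.

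A convex subset of $F_1$ with $0$ in its relative interior lies in $F_1^\lambda=F^\lambda$. Hence $0$ is a $k$-extreme point of $F_2=F_1\cap\mathbb B$. Theorem 2.2 gives $w_j\to0$ with $w_j\in F_2^{\lambda_j}$, $\lambda_j\ne0$ and $\dim F_2^{\lambda_j}\le k$.

Once $\|w_j\|<1$, convexity gives $w_j\in F_1^{\lambda_j}$ and $F_2^{\lambda_j}=F_1^{\lambda_j}\cap\mathbb B$, whence $\dim F_1^{\lambda_j}\le k$. As $\lambda_j$ is bounded below on $F_1$, it belongs to $W^+$, and after rescaling $\lambda_j\in U$. Write $w_j=z_j+v_j$ with $z_j\in F$ and $v_j\in W$. Then $z_j\in F^{\lambda_j}\subset F_1^{\lambda_j}$ and $r\|v_j\|\le\lambda(w_j)\to0$. Thus $z_j\to0$. □

**Lemma 4.2.** *Let $\mu\ne0$, let $V$ be a linear subspace of $\ker\lambda_{x^*,\mu}$, and put $V_0=V\cap(\{0\}\times Y)$.*

*(a) If $\dim V\le p-1$, there is $T$ with $\mu\circ T=x^*$ and $V\cap\ker\pi_T=\{0\}$.*

*(b) If $\dim V\le p$ and $z\in V\setminus V_0$, there is $T$ with $\mu\circ T=x^*$ and $V\cap\ker\pi_T=\mathbb Rz$.*

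*Proof.* Take any $T_0$ with $\mu\circ T_0=x^*$. Then $\pi_{T_0}$ maps $V$ into $\ker\mu$ and is injective on $V_0$. Since $\dim\ker\mu=p-1$, its restriction to $V_0$ extends to a linear mapping $R:V\to\ker\mu$ with kernel $\{0\}$ in case (a), and with kernel $\mathbb Rz$ in case (b).

As $\pi_{T_0}-R$ vanishes on $V_0$, there is a linear $S:X\to\ker\mu$ with $(\pi_{T_0}-R)(x,y)=Sx$ on $V$. For $T=T_0+S$ we have $\mu\circ T=x^*$ and $\pi_T|_V=R$. □

**Theorem 4.3.** *Assume (G) and let $x_0\in\operatorname{dom}f$. The following statements are equivalent:*

*(a) $f$ is stably subconvexlike.*

*(b) $f_T(\operatorname{dom}f)+D$ is convex for all $T\in\mathcal L(X,Y)$.*

*(c) Property (N) holds at $x_0$.*

*(d) Property (S) holds at $x_0$.*

*(e) For every $\lambda=\lambda_{x^*,\mu}$ with $x^*\in X^*$ and $\mu\in D^{s+}$, either $K^\lambda\subset E$ or $\dim K^\lambda\ge p$.*

*Proof.* By (3), both (a) and (b) mean that $P_T=\pi_T(K)$ for all $T$. The implications (a) ⇒ (c) ⇒ (d) ⇒ (a) follow from Proposition 3.2 and [10, Corollary 6.5], since $\mu\circ f_T$ is bounded below for $\mu\in\Omega$.

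(a) ⇒ (e). Let $z\in K^\lambda$ and suppose that $\dim K^\lambda\le p-1$. By Lemma 4.2(a), there is $T$ such that $\lambda=\mu\circ\pi_T$ and $\pi_T$ is injective on $K^\lambda$. As $P_T=\pi_T(K)$, some $w\in E$ satisfies $\pi_T(w)=\pi_T(z)$. Then $\lambda(w)=\lambda(z)$, so $w\in K^\lambda$. Hence $z=w\in E$.

(e) ⇒ (a). Fix $T$ and put $P=\pi_T(K)$. We first show that
$$P^\mu\subset P_T,\qquad\forall\,\mu\in D^{s+}. \tag{4}$$
Let $y\in P^\mu$ and $\lambda=\mu\circ\pi_T$. Let $z$ be an extreme point of the compact convex set $K\cap\pi_T^{-1}(y)$. Clearly $z\in K^\lambda$.

Suppose that $z$ lies in the relative interior of a $p$-dimensional convex set $Z\subset K$. Then $Z\subset K^\lambda$, so $\pi_T$ maps $Z$ into the $(p-1)$-dimensional space $y+\ker\mu$. Hence $\pi_T$ is constant on a nontrivial segment of $Z$ centred at $z$, which contradicts the choice of $z$. Thus $z$ is a $(p-1)$-extreme point of $K$.

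Apply Lemma 4.1 with the open set $U=\{\lambda_{\xi,\nu}:\xi\in X^*,\ \nu\in D^{s+}\}$. By (e), the resulting points $z_j$ belong to $E$. So $z\in E$ and $y\in P_T$, which proves (4).

To reach the other points of $P$ we use the dilating cones of Henig [12]. Fix $\mu_0\in\operatorname{int}\Omega$, whose sublevel sets in $P$ are compact. Let $B=\{d\in D:\langle\mu_0,d\rangle=1\}$ and $D_j=\operatorname{cone}(B+j^{-1}\mathbb B)$ for $j>2\|\mu_0\|$. These closed convex cones decrease to $D$. Moreover, $D\setminus\{0\}\subset\operatorname{int}D_j$, and $\mu_0>0$ on $D_j\setminus\{0\}$.

Given $y\in P$, let $y_j$ minimize $\mu_0$ on the compact set $P\cap(y-D_j)$. Then $P\cap(y_j-D_j)=\{y_j\}$. By separating $P$ from $y_j-\operatorname{int}D_j$, we obtain $\mu_j\in D_j^+\setminus\{0\}\subset D^{s+}$ with $y_j\in P^{\mu_j}$. By (4), $y_j\in P_T$. The sequence $(y_j)$ is bounded, and any cluster point lies in $P_T\cap(y-D)$. Therefore $y\in P_T+D=P_T$. □

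The same lemmas handle the hypothesis of [10, Corollary 6.5] for a single triple $(x_0,C,\varepsilon)$, without assumption (G). Given such a triple, we define
$$\mathcal E=\operatorname{cl}\operatorname{cone}\big(E-(x_0,f(x_0))+\{0\}\times C(\varepsilon)\big),\qquad\mathcal K=\operatorname{cl}\operatorname{co}\mathcal E.$$

**Theorem 4.4.** *Let $x_0\in\operatorname{dom}f$, $\varepsilon\ge0$ and $\emptyset\ne C=C+D$. Suppose that $D$ is solid and $\mathcal K$ is pointed. Then $f_T-f_T(x_0)$ is nearly $(C,\varepsilon)$-subconvexlike on $X$ for all $T\in\mathcal L(X,Y)$ if and only if $\mathcal E$ contains every face $\mathcal K^\lambda$, $\lambda\in\mathcal K^+$, of dimension at most $p$.*

*Proof.* Observe that $\mathcal E+\{0\}\times D=\mathcal E$, and that the subconvexlikeness property says that $\operatorname{cl}\pi_T(\mathcal E)$ is convex for all $T$.

Suppose that the condition on the faces holds, and let $y\in\pi_T(\mathcal K)$. The closed convex set $\mathcal K\cap\pi_T^{-1}(y)$ contains no line, so it has an extreme point $z$. Since $\pi_T$ has rank $p$, the argument used for (4) shows that $z$ is a $p$-extreme point of $\mathcal K$. As $p<n+p$, it is a boundary point, and so it lies in $\mathcal K^\lambda$ for some $\lambda\neq0$. Lemma 4.1 gives $z\in\mathcal E$. Hence $\pi_T(\mathcal E)=\pi_T(\mathcal K)$ is convex.

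Conversely, suppose that all the sets $\operatorname{cl}\pi_T(\mathcal E)$ are convex. If $\mathcal E\cap\ker\pi_T=\{0\}$, then $\pi_T(\mathcal E)$ is closed. Therefore
$$\mathcal E\cap\ker\pi_T=\{0\}\ \Longrightarrow\ \pi_T(\mathcal E)=\pi_T(\mathcal K). \tag{5}$$
Let $\lambda=\lambda_{x^*,\mu}\in\mathcal K^+$, so that $\mu\in D^+$. Suppose that $F=\mathcal K^\lambda$ has dimension at most $p$, and fix $d\in\operatorname{int}D$.

*Case 1: $F\not\subset\{0\}\times Y$.* Then $\mu\ne0$, since otherwise $F\supset\{0\}\times D$ and $\dim F>p$. So $\langle\mu,d\rangle>0$. The points $z=(x,y)\in F$ with $x\ne0$ are dense in $F$, and it suffices to show that they lie in $\mathcal E$. Suppose that one of them does not. Take $T$ as in Lemma 4.2(b), with $V=\operatorname{span}F$. Then
$$\pi_T(w)\notin-\mathbb R_+d,\qquad\forall\,w\in\mathcal E,\ \|w\|=1. \tag{6}$$
Indeed, suppose that $\pi_T(w)\in-\mathbb R_+d$. From $0\le\lambda(w)=\langle\mu,\pi_T(w)\rangle$ we get $\pi_T(w)=0$ and $w\in F$. Thus $w\in\mathbb Rz\cap\mathcal K=\mathbb R_+z$, contrary to $z\notin\mathcal E$.

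Choose $\xi\in X^*$ with $\langle\xi,x\rangle=1$. By compactness, (6) remains true for $T'=T+t\langle\xi,\cdot\rangle d$ with $t>0$ small. So $-td\notin\pi_{T'}(\mathcal E)$, whereas $-td=\pi_{T'}(z)\in\pi_{T'}(\mathcal K)$. This contradicts (5).

*Case 2: $F\subset\{0\}\times Y$.* Choose $\lambda_0=\lambda_{\xi,\nu}$ strictly positive on $\mathcal K\setminus\{0\}$, so that $\langle\nu,d\rangle>0$. For $k\in\mathbb N$ define
$$T_kx=\frac{\langle\xi+kx^*,x\rangle}{\langle\nu+k\mu,d\rangle}\,d.$$
Then $(\nu+k\mu)\circ\pi_{T_k}=\lambda_0+k\lambda$, and (5) applies to $T_k$. Given $z=(0,y)\in F$, there are $w_k\in\mathcal E$ with $\pi_{T_k}(w_k)=\pi_{T_k}(z)=y$. Hence
$$\lambda_0(w_k)+k\lambda(w_k)=\lambda_0(z).$$
So $(w_k)$ is bounded and $\lambda(w_k)\to0$. A cluster point belongs to $F\cap\mathcal E$, and so it has the form $(0,y')$. It satisfies $y-y'\in\mathbb Rd$ and $\langle\nu,y'\rangle\le\langle\nu,y\rangle$. Thus $y\in y'+\mathbb R_+d$, and $z\in\mathcal E$. □

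**Remark 4.5.** For $C=C_q$ and $\varepsilon>0$, the cone $\mathcal K$ is pointed whenever some $\lambda$ is coercive on $E$ and satisfies $\inf_E\lambda>\lambda(x_0,f(x_0)-\varepsilon q)$. Indeed, $\lambda$ then dominates a positive multiple of the norm on $\mathcal K$. Under (G), this happens as soon as $\langle\mu_0,q\rangle$ is large enough, for a fixed $\mu_0\in\operatorname{int}\Omega$.

## 5. Characterization through linear scalarizations

Every scalar function is convexlike, so the subconvexlikeness of $f$ cannot be checked on the functions $\mu\circ f$ one at a time. We now show that the stable property can. For $x^*\in X^*$ and $\mu\in D^{s+}$, we denote
$$M(x^*,\mu)=\operatorname{argmin}_X(\mu\circ f-x^*).$$
Since $\mu$ is strictly positive, $E^\lambda$ is the graph of $f$ over $M(x^*,\mu)$ when $\lambda=\lambda_{x^*,\mu}$.

**Theorem 5.1.** *Suppose that $\mu\circ f$ is lower semicontinuous and supercoercive for every $\mu\in D^{s+}$. The following statements are equivalent:*

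*(a) $f$ is stably subconvexlike (equivalently, (N) or (S) holds at some, or every, point of $\operatorname{dom}f$).*

*(b) For all $x^*\in X^*$ and $\mu\in D^{s+}$, the set $M(x^*,\mu)$ is convex or has dimension at least $p$.*

*(c) For all $x^*\in X^*$, $\mu\in D^{s+}$ and linear $L:\mathbb R^n\to\mathbb R^{p-1}$, the function*
$$v_{x^*,\mu}(u)=\inf\{(\mu\circ f)(x)-\langle x^*,x\rangle:Lx=u\}$$
*is convex on $\mathbb R^{p-1}$.*

*Proof.* The set $E$ is the intersection of the closed sets $\{(x,y):(\mu\circ f)(x)\le\langle\mu,y\rangle\}$, $\mu\in D^{s+}$. So (G) holds with $\Omega=D^{s+}$, and the parenthesis in (a) follows from Theorem 4.3. For $\lambda=\lambda_{x^*,\mu}$ with $\mu\in D^{s+}$, Lemma 2.3 shows that $E^\lambda$ is nonempty and compact, and
$$K^\lambda=\operatorname{co}E^\lambda. \tag{7}$$

(a) ⇒ (b). Suppose that $M=M(x^*,\mu)$ has dimension at most $p-1$. Choose a linear $J:X\to\ker\mu$ that is injective on the affine hull of $M$, and $T_0$ with $\mu\circ T_0=x^*$. For $T=T_0-kJ$, the set $(P_T)^\mu=(f_{T_0}+kJ)(M)$ is convex, by Theorem 4.3(b).

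Since $f$ is bounded on the compact set $M$, the convex sets $(k^{-1}f_{T_0}+J)(M)$ converge to $J(M)$ in the Hausdorff distance as $k\to\infty$. Hence $J(M)$ is convex, and so is $M$.

(b) ⇒ (c). Let $\varphi=\mu\circ f-x^*$. Consider the mapping $g=(\varphi,0)$, with values in $\mathbb R\times\mathbb R^{p-1}$ ordered by the cone $\mathbb R_+\times\{0\}$. It satisfies the assumptions of the present theorem. Its scalarized solution sets have the form $M(\xi,\mu)$ with $\xi\in X^*$, and on each of them $g$ coincides with an affine mapping.

By (b) and (7), applied to $g$, each face in Theorem 4.3(e) is contained in the epigraph of $g$ or has dimension at least $p$. Theorem 4.3(b) with $T=(0,-L)$ then shows that
$$\{(t,Lx):x\in\operatorname{dom}f,\ t\ge\varphi(x)\}$$
is convex. So $v_{x^*,\mu}$ is convex.

(c) ⇒ (a). We check Theorem 4.3(e). Let $\lambda=\lambda_{x^*,\mu}$, $M=M(x^*,\mu)$ and $m=\min_E\lambda$. If $\dim M\ge p$, then $\dim K^\lambda\ge p$.

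Otherwise, choose $L:\mathbb R^n\to\mathbb R^{p-1}$ injective on the affine hull of $M$. The infima defining $v_{x^*,\mu}$ are attained when finite, so $L(M)$ is the set of minimizers of this convex function. Hence $M$ is convex.

Let $\nu\in Y^*$ be arbitrary. For large $k$ we have $k\mu+\nu\in D^{s+}$. Given $a\in M$, apply (1) to the closed set $F=\{(x,y)\in E:Lx=La\}$ and to $\eta(x,y)=\langle\nu,y\rangle$. Since $\min_F\lambda=m$ and $F^\lambda=\{(a,f(a))\}$, we obtain
$$\langle\nu,f(a)\rangle=\lim_{k\to\infty}\big(v_{kx^*,\,k\mu+\nu}(La)-km\big).$$
By (c), $\nu\circ f$ is convex on $M$. This holds for both $\nu$ and $-\nu$, so $f$ is affine on $M$. Thus $E^\lambda$ is convex, and (7) gives $K^\lambda=E^\lambda\subset E$. □

**Remark 5.2.** The assumptions hold if $f$ is continuous on a compact domain. If $n<p$, we may take $L$ injective in (c), and we recover the $D$-convexity of $f$. In that case, (b) ⇒ (c) is the classical fact that a lower semicontinuous supercoercive function is convex when all its linear perturbations have convex solution sets.

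**Example 5.3.** Let $D=\mathbb R^p_+$ and $f_i(x)=(\|x\|^2-a_i)^2$, where $a_i>0$ and the norm is Euclidean. Up to an additive constant, each scalarization has the form $\beta(\|x\|^2-a)^2$ with $\beta,a>0$. None of them is convex.

The set $M(0,\mu)$ is a sphere, whose affine hull has dimension $n$. If $x^*\ne0$, the minimizers lie on the ray $\mathbb R_+x^*$. There is only one of them, because $s\mapsto\beta(s-a)^2-\|x^*\|\sqrt s$ is strictly convex on $\mathbb R_+$. By Theorem 5.1, formula (S) holds for $f$ if and only if $n\ge p$.

## 6. Quadratic mappings

Let $f$ be the sum of an affine mapping and
$$Q(x)=(x^\top A_1x,\dots,x^\top A_px),$$
where the $A_i$ are real symmetric $n\times n$ matrices. We write $A(\mu)=\sum_i\mu_iA_i$. Indefinite scalarizations are not supercoercive, so we use Theorem 4.3 instead of Theorem 5.1.

**Theorem 6.1.** *Suppose that $A(\mu_0)$ is positive definite for some $\mu_0\in D^{s+}$. Then $f_T(\mathbb R^n)+D$ is convex for all $T$ if and only if*
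$$\dim\ker A(\mu)\ge p-1$$
*for every $\mu\in D^{s+}$ such that $A(\mu)$ is positive semidefinite and singular.*

*Proof.* We may assume that $f=Q$. Condition (G) holds, and $\operatorname{int}\Omega$ contains every $\mu\in D^{s+}$ with $A(\mu)$ positive definite.

Suppose that the condition on the kernels holds. Let $\lambda=\lambda_{x^*,\mu}$, with $\mu\in D^{s+}$ and $K^\lambda\ne\emptyset$. Then $\mu\circ f-x^*$ is bounded below. So $A(\mu)$ is positive semidefinite, and $M=M(x^*,\mu)$ is a translate of $\ker A(\mu)$.

If $A(\mu)$ is definite, Lemma 2.3 shows that $K^\lambda$ is a single point of $E$. Otherwise $f$ is not affine on $M$, because $\mu_0\circ f$ is strictly convex. As $K^\lambda$ contains the graph of $f$ over $M$, we get $\dim K^\lambda\ge\dim M+1\ge p$. Thus Theorem 4.3(e) holds.

Conversely, suppose that the condition fails. Among all $\mu\in D^{s+}$ with $A(\mu)$ positive semidefinite and singular, choose one whose kernel $N$ has the least dimension $k$. Then $1\le k\le p-2$.

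Given $\nu\in\mathbb R^p$ and $t>0$, put
$$s_t=\min\{x^\top A(\mu+t\nu)x:x^\top A(\mu_0)x=1\},\qquad\mu_t=\mu+t\nu-s_t\mu_0.$$
The quotients $s_t/t$ are bounded. For small $t$ we have $\mu_t\in D^{s+}$, and $A(\mu_t)$ is positive semidefinite and singular. Hence $\dim\ker A(\mu_t)\ge k$. Along a sequence $t\to0$, we may assume that $s_t/t\to s$, and that orthonormal $k$-tuples in these kernels converge to a basis of $N$.

For $u\in N$ and $w\in\ker A(\mu_t)$ we have $u^\top A(\nu-(s_t/t)\mu_0)w=0$. In the limit, the forms $A(\nu)$ and $sA(\mu_0)$ agree on $N$. As $\nu$ is arbitrary, there is a vector $e\in\ker\mu\setminus\{0\}$ such that
$$Q(x)=\big(x^\top A(\mu_0)x\big)\,e,\qquad\forall\,x\in N.$$

Since $k+1\le p-1$, there is a linear $J:X\to\ker\mu$ that is injective on $N$ and satisfies $e\notin J(N)$. For $T=-J$ we have
$$(P_T)^\mu=\{Q(x)+Jx:x\in N\}.$$
If $x\in N\setminus\{0\}$, this set contains $Q(x)\pm Jx$. It does not contain their midpoint $Q(x)$, because its only point in $\mathbb Re$ is $0$. Therefore $P_T$ is not convex. □

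**Remark 6.2.** Several known thresholds are instances of this condition.

(a) It always holds for $p=2$, in agreement with Polyak [15]. It also holds for $p=3$ when the forms are Hermitian on $\mathbb C^m=\mathbb R^{2m}$, since the kernels then have even dimension.

(b) It holds if $A_i=I_k\otimes B_i$ with $k\ge p-1$. This is the threshold for quadratic matrix functions in [3] and [17, Section 4.1].

(c) Let $D=\mathbb R^p_+$, $A_2=I$ and $A_3=\dots=A_p=0$, and suppose that $A_1$ has a negative eigenvalue. The condition says that the least eigenvalue of $A_1$ has multiplicity at least $p-1$. So the dimension condition of Jeyakumar and Li [13], for $p-2$ independent linear constraints, is also necessary for convexity under all linear perturbations.

The nonconvex face used in the proof was described, for one-dimensional kernels, in [7, Proposition 5.1].

**Example 6.3.** Take real symmetric $16\times16$ matrices $A_1,\dots,A_8$ with $A_iA_j+A_jA_i=2\delta_{ij}I$. Let $A_9=I$ and $D=\mathbb R^9_+$. The eigenvalues of $A(\mu)$ are $\mu_9\pm\|(\mu_1,\dots,\mu_8)\|$, each with multiplicity $8=p-1$. By Theorems 6.1 and 4.3, the nine quadratic functions satisfy (N) and (S) for every choice of the linear terms. The matrices generate the whole algebra of real $16\times16$ matrices, so they have neither a Hermitian structure nor a nontrivial Kronecker structure.
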